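# Sharp Thresholds for Correcting Attenuation by Convex Least Squares in Sparse Gaussian Measurement Error Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

To run LARS on error-prone covariates, one must rewrite the corrected criterion as an ordinary least-squares problem. This paper determines when that can be done while keeping the fit on the true sparse model root-$n$ accurate and asymptotically unbiased, as the oracle property requires. We assume a Gaussian linear model, a known error covariance and well-conditioned covariance matrices. We allow every convex quadratic criterion whose Hessian is free of the response and has a stable diagonal, and whose linear term is linear in the response. The two requirements are imposed on an arbitrarily small operator-norm neighbourhood of the covariate covariance. Apart from the boundary case, they can be met exactly when $\sum_j\rho_j^{-2}<n$, where the $\rho_j$ are the eigenvalues of the reliability matrix. Methods that alter only the Gram matrix, such as the CoCoLasso, fail as soon as the corrected Gram matrix has a non-vanishing negative spectrum. For these methods we also find the exact minimal risk when unbiasedness is required only locally at an orthogonal design.

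**Keywords:** Adaptive LASSO, Completeness, Convexity, LARS, Measurement Errors, Oracle Property, Reliability Matrix

## 1 Introduction

We study the regression model
$$
\begin{cases} Y_i=\mathbf X_i^\top\beta+\varepsilon_i,\\ \mathbf W_i=\mathbf X_i+\mathbf U_i,\end{cases}\qquad i=1,\dots,n, \tag{1}
$$
in which only $(Y_i,\mathbf W_i)$ is observed. The $d$-vectors $\mathbf X_i$ and $\mathbf U_i$ have covariance matrices $\Sigma_x$ (unknown) and $\Sigma_u$ (known), and $\Sigma_w=\Sigma_x+\Sigma_u$. The dimension $d$ may grow with $n$, while $\beta$ has a fixed number of non-zero entries. Let $W$ be the $n\times d$ matrix of surrogates, $Y$ the response vector, and
$$G=W^\top W/n,\qquad \hat\Sigma=G-\Sigma_u .$$

The correction for attenuation uses the criterion $\beta^\top\hat\Sigma\beta-2\beta^\top W^\top Y/n$. Liang and Li (2009) combined it with the SCAD penalty of Fan and Li (2001). Wang, Zou and Wan (2013), working with fixed $d$ and an additional varying-coefficient term, combined it with the adaptive LASSO (ALASSO) of Zou (2006). They took a square root of the corrected Gram matrix to obtain an ordinary least-squares problem, so that LARS (Efron *et al.*, 2004) gives the whole solution path. They closed by noting that this matrix need not be positive definite, and suggested trying other corrections.

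Later work has taken several routes. Loh and Wainwright (2012, 2017) kept the indefinite matrix and added a side constraint. Belloni *et al.* (2017) used conic programming. The closest work to ours is the CoCoLasso of Datta and Zou (2017), which replaces $\hat\Sigma$ by a nearest positive semi-definite matrix and then applies LARS. They proved error bounds and sign consistency, and Tao *et al.* (2018) went on to study least squares on the true support after such a replacement. These are upper bounds. They do not tell us whether a convex criterion can keep the centred root-$n$ limit on which standard errors and the oracle property rest.

The present paper answers this question for Gaussian data with well-conditioned covariances. We treat all least-squares reformulations in which the working design depends on the surrogates only and has stable column norms, and the working response is linear in $Y$. Let $\rho_1,\dots,\rho_d\in(0,1)$ be the eigenvalues of the reliability matrix $\Lambda=\Sigma_w^{-1}\Sigma_x$ (Gleser, 1992), and put
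$$t_n(\Sigma_x)=\frac1n\sum_{j=1}^d\rho_j^{-2}. \tag{2}$$

* If $t_n$ stays below one, an explicit reformulation gives a selection-consistent ALASSO with a centred normal limit, even where $\hat\Sigma$ is indefinite. If $t_n$ stays above one, no reformulation is root-$n$ accurate and asymptotically unbiased on any neighbourhood of $\Sigma_x$. This is so even with at most two non-zero coefficients and a known support (Theorem 1).
* If only the Gram matrix may be changed, the same failure occurs as soon as $\hat\Sigma$ has a non-vanishing negative spectrum (Theorem 2).
* If such a change need only be unbiased locally at an orthogonal design with common reliability $\rho$, the threshold is $d/n=4\rho^2/(1-\rho)^2$. Below it we find the smallest risk and a matrix that attains it (Theorem 3).

The unmodified correction, restricted to the true support, has a centred normal limit for every $d$. The thresholds are therefore caused by convexity. No computational hypothesis is involved.

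Conflicts between positivity and *exact* unbiasedness are classical (LaMotte, 1973). Our difficulty is that a bias of $o(n^{-1/2})$ is allowed in each of $d^2$ entries, and that the parameter stays far from the boundary. We use the second-moment calculation for spiked covariances (Onatski *et al.*, 2013; Perry *et al.*, 2018), with a negative spike as in Bandeira *et al.* (2020), and the integration by parts behind the loop equations of random matrix theory (Anderson *et al.*, 2010). The estimator in Theorem 1 follows the idea of Girko's resolvent-based G-estimation; see Mestre (2008).

Section 2 defines the class of methods. Section 3 states the results, Section 4 gives examples, and Section 5 discusses their scope. Two appendices contain the proofs.

## 2 Least-squares reductions and the ALASSO

Throughout, the data are Gaussian and the eigenvalues of $\Sigma_x$ and $\Sigma_u$ are bounded away from zero and infinity. These are Assumptions 1 and 2 of Appendix A. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm.

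A **reduction** is a pair $(A,M)$ of measurable functions of $W$, where $A$ is a positive semi-definite $d\times d$ matrix and $M$ is a $d\times n$ matrix. It may also use $\Sigma_u$ and an independent randomisation. Its ALASSO estimator is
$$
\hat\beta=\arg\min_\beta\Big\{n\big(\beta^\top A\beta-2\beta^\top MY\big)+\lambda_n\sum_{j=1}^d\frac{|\beta_j|}{|\hat\beta_j^*|}\Big\}, \tag{3}
$$
where $\hat\beta^*$ is an initial estimator. Every loss $\|P(W)Y-Q(W)\beta\|^2$ has this form up to a constant. The class thus includes imputation of the covariates from $W$, weighting and preconditioning. A reduction with $M=W^\top/n$ is called a **repair**. Eigenvalue clipping, ridge adjustments and the CoCoLasso are repairs.

For the support $S$ of $\beta$, define the restricted fit and its error by
$$\hat\beta^S=A_{SS}^{-1}(MY)_S,\qquad e=\hat\beta^S-\beta_S,$$
with $\|e\|=\infty$ if $A_{SS}$ is singular. If $\lambda_n=o(\sqrt n)$, $\hat\beta^*_S$ is consistent and (3) selects $S$, then $\hat\beta_S-\hat\beta^S=o_P(n^{-1/2})\|A_{SS}^{-1}\|$. So $\hat\beta^S$ is the estimator that the ALASSO imitates.

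**Definition.** A reduction is **centred** on a family $\mathcal N$ of matrices $\Sigma_x$ if the following hold for every fixed $s$ and every fixed $\beta_S\in(\mathbb R\setminus\{0\})^s$, uniformly over $|S|=s$ and $\Sigma_x\in\mathcal N$.

* **(C1)** $n\,\mathbf E\min(\|e\|^2,1)=O(1)$.
* **(C2)** $\sqrt n\,\mathbf E\big[e\,1\{\|e\|\le1\}\big]\to0$.
* **(C3)** $A_{jj}-a_j\to0$ in probability, uniformly in $j$, for non-random $a_j=a_j(n,\Sigma_x)$ in a fixed interval $[1/K',K']$.

Given (C1), condition (C2) says that every weak limit of $\sqrt n\,e$ has mean zero. Neither normality nor efficiency is required. For a repair, (C3) follows from (C1), because $A_{jj}=(W^\top Y/n)_j/\hat\beta^{S}$ when $S=\{j\}$.

A **neighbourhood** of a sequence $\Sigma_x^0$ is a family $\{\Sigma_x:\|\Sigma_x-\Sigma_x^0\|\le\epsilon\}$ with a small fixed $\epsilon>0$. In the negative results, the reduction is allowed to know $\Sigma_x^0$ and $\epsilon$.

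## 3 Main results

### 3.1 The threshold for all reductions

For $d<n$, let $\hat z$ solve
$$z=1-\frac1n\operatorname{tr}\{G(G-z\Sigma_u)^{-1}\} \tag{4}$$
among those $z>0$ for which $G-z\Sigma_u$ is positive definite. On that interval the right side decreases from $1-d/n$ to $-\infty$, so $\hat z$ exists, is unique and is less than one. Set
$$A=I,\qquad M=(G-\hat z\Sigma_u)^{-1}W^\top/n. \tag{5}$$
Thus only the fraction $\hat z$ of the error covariance is subtracted.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix $\eta>0$.*

*(a) The reduction (5) is centred on $\{\Sigma_x:t_n(\Sigma_x)\le1-\eta\}$. On this family, let $\beta_S$ be fixed, $\hat\beta^*=MY$, $\lambda_n/\log n\to\infty$ and $\lambda_n/\sqrt n\to0$. Then the ALASSO (3) selects $S$ with probability tending to one, and*
$$\sqrt n\,V_n^{-1/2}(\hat\beta_S-\beta_S)\xrightarrow{d}N(0,I_s)$$
*for non-random $V_n$ with eigenvalues bounded away from zero and infinity.*

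*(b) If $t_n(\Sigma_x^0)\ge1+\eta$ for all large $n$, then no reduction is centred on any neighbourhood of $\Sigma_x^0$. This remains true if (C1) and (C2) are required only for $s\le2$.*

Part (b) puts no upper bound on $d$, and it applies whenever $d\ge n$. Its proof explains the index (2). Above the threshold, an exact collinearity can be planted among the true covariates in a way that the surrogates do not reliably reveal. Unbiasedness near $\Sigma_x^0$ extends analytically to that design, and forces the criterion to be flat along the collinear direction. A convex criterion cannot be flat along a direction that the data do not locate.

Part (b) also holds in the varying-coefficient model of Wang, Zou and Wan (2013). Take the coefficient functions to be zero and the additional covariates independent of everything else. These covariates then act as a randomisation.

### 3.2 Repairs of the corrected Gram matrix

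Write $\hat\Sigma=\hat\Sigma_+-\hat\Sigma_-$ for the decomposition into positive and negative parts.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(a) If $\Pr(\hat\Sigma_-\neq0)=O(1/n)$ uniformly on $\mathcal N$, then the repair $A=\hat\Sigma_+$ is centred on $\mathcal N$.*

*(b) If $\liminf d^{-1}\mathbf E\operatorname{tr}\hat\Sigma_->0$ at $\Sigma_x^0$, then no repair is centred on any neighbourhood of $\Sigma_x^0$.*

*In particular, suppose that all $\rho_j$ equal a fixed $\rho$ at $\Sigma_x^0$ and that $d/n\to\gamma$. A repair centred on some neighbourhood exists if $\gamma<(1-\sqrt{1-\rho})^2$, and none exists if $\gamma>(1-\sqrt{1-\rho})^2$.*

In case (b), a larger constant in the variance cannot buy unbiasedness. The reason is an asymptotic form of completeness. A matrix statistic with negligible mean throughout a neighbourhood is, on average, asymptotically orthogonal to every polynomial in $\hat\Sigma$.

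### 3.3 The exact cost of a locally centred repair

We now weaken the requirement to the contiguous scale. Fix $\rho\in(0,1)$ and $m\ge2$, and let
$$\Sigma_u=(1-\rho)I,\qquad \mathcal L=\{\rho I+H/\sqrt n:\ H=H^\top,\ \|H\|\le1,\ \operatorname{rank}H\le m\}.$$
Suppose that $d/n\to\gamma\in(0,\infty)$. Let $\xi$ follow the Marchenko–Pastur law with mean $1$, variance $\gamma$ and upper edge $x_+=(1+\sqrt\gamma)^2$.

When $\gamma<4\rho^2/(1-\rho)^2$, Appendix B shows that there are $a>0$ and $t<x_+$ such that
$$f(x)=a\{\min(x,x_++1)-t\}_+\quad\text{satisfies}\quad \mathbf Ef(\xi)=\rho,\quad \operatorname{Cov}\{\xi,f(\xi)\}=\gamma. \tag{6}$$
Put $\kappa=\operatorname{Var}f(\xi)/\gamma-1$. At $\Sigma_x=\rho I$, the asymptotic covariance matrix of the oracle estimator $\hat\beta^{\rm or}=\hat\Sigma_{SS}^{-1}W_S^\top Y/n$ has trace
$$r_0=\rho^{-2}\big[s\sigma^2+\{s(1-\rho)+(1-\rho)^2\}\|\beta\|^2\big],$$
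where $\sigma^2=\operatorname{Var}\varepsilon_i$.

**Theorem 3.** *In this setting, under Assumption 1, a repair centred on $\mathcal L$ exists if and only if $\gamma<4\rho^2/(1-\rho)^2$. At $\Sigma_x=\rho I$, every such repair satisfies*
$$\liminf_{n\to\infty}\ \max\ n\,\mathbf E\min(\|e\|^2,1)\ \ge\ r_0+\frac{(s-1)\kappa}{\rho^2}\|\beta\|^2, \tag{7}$$
*where the maximum is over supports of size $s$ and sign changes of the fixed vector $\beta_S$. The bound is attained by the centred repair $A=Pf(G)P$, where $P$ is diagonal with $P_{jj}=\{\hat\Sigma_{jj}/f(G)_{jj}\}^{1/2}$ ($P_{jj}=1$ if either entry is not positive). Moreover, $\kappa=0$ if and only if $\gamma\le(1-\sqrt{1-\rho})^2$.*

## 4 Two examples

For an orthogonal design with common reliability $\rho$, the critical values of $d/n$ are as follows.

| $\rho$ | Repairs (Theorem 2) | All reductions (Theorem 1) | Locally centred repairs (Theorem 3) |
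|---|---|---|---|
| 0.50 | 0.086 | 0.250 | 4 |
| 0.75 | 0.250 | 0.563 | 36 |
| 0.90 | 0.468 | 0.810 | 324 |

Next take the correlation pattern used by Wang, Zou and Wan (2013), with $(\Sigma_x)_{jk}=3\times0.5^{|j-k|}$ and $\Sigma_u=I$, and let $d$ grow. Apart from its corners, $\Lambda^{-1}=I+\Sigma_x^{-1}$ is tridiagonal with entries $14/9$ and $-2/9$. Hence $t_n\sim(68/27)\,d/n$, and the threshold of Theorem 1 is $d/n=27/68\approx0.40$.

## 5 Discussion

Our results concern inference on the non-zero coefficients. They do not prevent a convex criterion from selecting the right variables. In practice, one should refit a model selected in this way with the *unrepaired* submatrix of $\hat\Sigma$. Such a two-stage method escapes Theorem 1(b) because its final criterion depends on $Y$ through the selected set. Conic and non-convex methods also lie outside our class.

Several questions remain. We have not treated the boundary $t_n\to1$, or the cases between parts (a) and (b) of Theorem 2. The estimator (5) establishes sharpness, but we do not claim that it has the oracle variance. Finally, a structured family of covariances, such as banded ones, contains no neighbourhood in our sense and may have different thresholds.

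## A Proofs of Theorems 1 and 2

We use the following assumptions.

1. The variables $\mathbf X_i\sim N(0,\Sigma_x)$, $\mathbf U_i\sim N(0,\Sigma_u)$ and $\varepsilon_i\sim N(0,\sigma^2)$ are all independent. The matrix $\Sigma_u$ is known and $\sigma^2>0$ is fixed.
2. The eigenvalues of $\Sigma_x$ and $\Sigma_u$ lie in a fixed interval $[1/K,K]$.

The letters $c$ and $C$ denote positive constants that do not depend on $n$. Assumption 2 gives $c\le\rho_j\le1-c$. By Gaussian conditioning, for bounded $\beta$,
$$Y=W\Lambda\beta+\tau\nu,\qquad \sigma^2\le\tau^2\le C, \tag{8}$$
where $\nu\sim N(0,I_n)$ is independent of $W$. When $d\le Cn$, the norm $\|G\|$ has bounded moments and is bounded outside an event of exponentially small probability. We need three further standard facts.

**(F1)** If $x\mapsto g(x^2)$ is Lipschitz, then $g(G)$ is a $C/\sqrt n$-Lipschitz function of the standard Gaussian matrix $W\Sigma_w^{-1/2}$, in Frobenius norm. Hence, for bounded vectors $a,b$ and $d\le Cn$, both $\sqrt n\,a^\top g(G)b$ and $\operatorname{tr}g(G)$ are sub-Gaussian about their means with bounded parameter. If $g$ is smooth with compact support, the Hessian of $a^\top g(G)b$ has operator norm $O(1/n)$. These bounds follow by applying $g(x^2)$ to the symmetric dilation of $W/\sqrt n$, using its Fourier integral for the Hessian.

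**(F2)** (Gordon, 1988; Thrampoulidis *et al.*, 2015.) For a compact set $\mathcal K\subset\mathbb R^d$ and independent standard Gaussian $Z\in\mathbb R^{n\times d}$, $g\in\mathbb R^n$ and $h\in\mathbb R^d$,
$$\Pr\Big(\min_{x\in\mathcal K}\|Zx\|<t\Big)\le2\Pr\Big(\min_{x\in\mathcal K}\{\|g\|\|x\|-h^\top x\}\le t\Big).$$

**(F3)** (Chatterjee, 2009.) Let $F$ be a twice continuously differentiable function of a standard Gaussian vector. Its total variation distance from the normal law with the same mean and variance is at most $2\sqrt5\,\sup\|\nabla F\|\sup\|\nabla^2F\|/\operatorname{Var}F$.

The first lemma turns a statement about estimators into one about matrices.

**Lemma 1.** *Let $c\le d/n\le C$, and let a reduction satisfy (C1)–(C3) on $\mathcal N$ for $s\le2$. There are matrix statistics $\tilde A\succeq0$ and $B$, not involving $Y$, such that uniformly on $\mathcal N$,*
$$\mathbf E\|\tilde A\|_F^2+\mathbf E\|B\|_F^2\le Cd,\qquad \Pr(\operatorname{tr}\tilde A\ge cd)\to1,\qquad \|\Delta(\Sigma_x)\|_F^2=o(d), \tag{9}$$
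*where $\Delta(\Sigma_x)=\mathbf E(B\Lambda-\tilde A)$. The entries of $\tilde A$ are bounded, and $\Pr(\tilde A_{jk}\ne A_{jk})\to0$ uniformly. For a repair, $\|\mathbf E\tilde A-\Sigma_x\|_F^2=o(d)$ as well.*

*Proof.* Put $L=A_{SS}^{-1}M_{S\cdot}$ and $D=L(W\Lambda)_{\cdot S}-I$. By (8), $e$ is conditionally $N(D\beta_S,\tau^2LL^\top)$. By the Paley–Zygmund inequality, any Gaussian vector satisfies $\mathbf E\min(\|e\|^2,1)\ge c\min(\mathbf E\|e\|^2,1)$. Applying (C1) with $\beta_S=1$ and $\beta_S=(1,\pm1)^\top$ therefore gives
$$\mathbf E\min(\|D\|_F^2+\|L\|_F^2,1)\le C/n,\qquad |S|\le2, \tag{10}$$
where the minimum is read as $1$ if $A_{SS}$ is singular.

Let $J_j$ be the indicator of the event
$$1/(2K')\le A_{jj}\le2K',\qquad \|M_{j\cdot}\|\le A_{jj},\qquad \|G\|\le C.$$
Then $\Pr(J_j=0)\to0$ uniformly. Set $J=\operatorname{diag}(J_j)$, $\tilde A=JAJ$ and $B=JMW$. The claims about the trace and the entries of $\tilde A$ follow. By (10), $\mathbf EJ_j\|M_{j\cdot}\|^2\le C/n$, so $\mathbf E\|B\|_F^2\le Cd$.

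Let $N=B\Lambda-\tilde A$. For $S=\{j,k\}$, let $\mathcal G$ be the event that $J_j=J_k=1$ and $\|D\|_F^2+\|L\|_F^2\le1$. On $\mathcal G$ we have $N_{SS}=A_{SS}D$, and in particular
$$N_{jk}=A_{jj}D_{jk}+A_{jk}D_{kk}. \tag{11}$$
The event $\{J_j=J_k=1\}\setminus\mathcal G$ has probability $O(1/n)$. Hence $\mathbf E\tilde A_{jk}^2\le2\mathbf E(B\Lambda)_{jk}^2+C/n$, which gives $\mathbf E\|\tilde A\|_F^2\le Cd$.

Since $\Pr(\mathcal G)\to1$ and $\mathbf E\|e\|^21_{\mathcal G}\le C/n$, conditions (C1) and (C2) give
$$\mathbf E(D1_{\mathcal G})\beta_S=\mathbf E(e1_{\mathcal G})=o(n^{-1/2}).$$
Thus $\mathbf E(D1_{\mathcal G})=o(n^{-1/2})$. By (11), (C3) and the Cauchy–Schwarz inequality on $\mathcal G$ and its complement,
$$|\mathbf EN_{jk}|\le o(n^{-1/2})+o(1)\big(\mathbf E\tilde A_{jk}^2+\mathbf EN_{jk}^2\big)^{1/2}.$$
The same bound holds for $N_{jj}$ with $O(n^{-1/2})$ as its first term. Squaring and summing proves (9).

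For a repair, $B=JG$, so $\mathbf E\|B-G\|_F^2=o(d)$. The last claim follows from $\mathbf EG\,\Lambda=\Sigma_x$. □

The properties (9) are preserved by a well-conditioned change of coordinates $W\mapsto W\Psi$, under which $(\tilde A,B,\Lambda)$ becomes $(\Psi^\top\tilde A\Psi,\Psi^\top B\Psi,\Psi^{-1}\Lambda\Psi)$.

**Proof of Theorem 1(b).** Suppose that a centred reduction exists.

*Step 1: reduction to $d\le2n$.* If $d>2n$, let $\mathcal I$ consist of the first $2n$ indices. Vary only the covariance of $\mathbf X_{\mathcal I}$, and keep the conditional law of the remaining covariates as it is under $\Sigma_x^0$. Then $\mathbf W=\Pi\mathbf X_{\mathcal I}+\mathbf U'$, where $\Pi$ is known, bounded and contains an identity block. The error $\mathbf U'$ is independent of $\mathbf X_{\mathcal I}$ and has a known covariance $\Xi$ with $\Sigma_u\preceq\Xi\preceq\Sigma_w^0$.

The vector $\mathbf W^*=(\Pi^\top\Xi^{-1}\Pi)^{-1}\Pi^\top\Xi^{-1}\mathbf W$ equals $\mathbf X_{\mathcal I}$ plus an independent error whose covariance is known and satisfies Assumption 2 with a larger $K$. The residual $\mathbf W-\Pi\mathbf W^*$ is an independent randomisation. So $(A_{\mathcal I\mathcal I},M_{\mathcal I\cdot})$ is a centred reduction in a model of dimension $2n$, in which $t_n\ge2$.

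We may therefore assume $d\le2n$. Also $d\ge cn$, because $t_n>1$. Apply Lemma 1, and change coordinates so that $\Sigma_w^0=I$ and $\Sigma_x^0=R$, where $R$ has eigenvalues $\rho_j$. With $r=d^{-1}\operatorname{tr}R^{-2}$ and $\eta\le1$, we have
$$r\ge1+c,\qquad n/r\le d/(1+\eta). \tag{12}$$

*Step 2: from Frobenius bias to one direction.* Fix a small $\delta>0$. Take independent $u_1,\dots,u_d$ uniform on the unit sphere and $\theta_1,\dots,\theta_d$ uniform on $[0,\delta]$. Put
$$v_i=(rR)^{-1/2}u_i,\qquad \Sigma_x=R-\sum_{i=1}^d\theta_iv_iv_i^\top .$$
For a suitable $C_0$, the event $\mathcal E=\{\|\sum_{i\ge2}v_iv_i^\top\|\le C_0\}$ has probability at least $1/2$. It is contained in a permutation-invariant event $\{\|\sum_{i\ge1}v_iv_i^\top\|\le C_1\}$. On the latter, $\Sigma_x$ belongs to the neighbourhood, and $H=\Sigma_x^{-1}\Delta(\Sigma_x)\Sigma_x^{-1}$ satisfies
$$\sum_i(v_i^\top Hv_i)^2\le C\sum_i\|Hv_i\|^2\le C\|H\|_F^2=o(d).$$
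By exchangeability, $\mathbf E[(v_1^\top Hv_1)^21_{\mathcal E}]\to0$.

We can thus fix values of $(u_i,\theta_i)_{i\ge2}$ in $\mathcal E$ for which the conditional expectation tends to zero. They define a non-random $\Sigma_x'=R-\sum_{i\ge2}\theta_iv_iv_i^\top$ in the neighbourhood, with $\|\Sigma_x'-R\|\le C_0\delta$. Drop the index $1$ and set $b=\Sigma_x'^{-1}v$. Since
$$(\Sigma_x'-\theta vv^\top)b=(1-\theta v^\top b)v, \tag{13}$$
the vector $b$ is a bounded multiple of $\Sigma_x^{-1}v$. Consequently,
$$\int_0^\delta\mathbf E_u\big\{b^\top\Delta(\Sigma_x'-\theta vv^\top)b\big\}^2\,d\theta\to0. \tag{14}$$

*Step 3: a second-moment bound.* Let $\mathbf E'$ denote expectation over the data under $\Sigma_x'$, and put
$$\Sigma_w'=\Sigma_x'+\Sigma_u,\qquad \Gamma=(rR)^{-1/2}\Sigma_w'^{-1}(rR)^{-1/2},\qquad \theta_*=1/\mathbf E_u(v^\top b).$$
Then $\theta_*=1+O(\delta)$ and $\mathbf E_u\|\Gamma u\|^2=1/r+O(\delta)$. Quadratic forms in $u$ with bounded matrices have variance $O(1/d)$. Hence, with $\vartheta=(1+C\delta)r^{-1/2}$, the set
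$$\mathcal T=\big\{u:\ |1-\theta_*v^\top b|\le d^{-1/4},\ \ (1+\delta)\theta_*\|\Gamma u\|\le\vartheta\big\}$$
has probability tending to one. By (12), we may choose $\delta$ so small that $\vartheta\le1-c$ and $n\vartheta^2\le(1-c)d$.

The likelihood ratio of $W$ for covariance $\Sigma_w'-\theta vv^\top$ against $\Sigma_w'$ is
$$\ell_{\theta,u}=(1-\theta u^\top\Gamma u)^{-n/2}\exp\Big\{-\frac{\theta\,\|W\Sigma_w'^{-1}v\|^2}{2(1-\theta u^\top\Gamma u)}\Big\}.$$
For $u\in\mathcal T$, this is an analytic $L^2$-valued function on the complex disc $|\theta|<(1+\delta)\theta_*$. Indeed $|\theta u^\top\Gamma u|\le\vartheta$ there, and $\operatorname{Re}\{(1+x)/(1-x)\}>0$ for $|x|<1$. A Gaussian integral gives
$$\mathbf E'\big(\ell_{\theta,u}\overline{\ell_{\theta,u'}}\big)=\{1-|\theta|^2(u^\top\Gamma u')^2\}^{-n/2}. \tag{15}$$

Given $u'$, write $u^\top\Gamma u'=\|\Gamma u'\|y$, where $y$ has density proportional to $(1-y^2)^{(d-3)/2}$. For $u'\in\mathcal T$, the right side of (15) is at most
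$$(1-\vartheta^2y^2)^{-n/2}\le(1-y^2)^{-n\vartheta^2/2}.$$
Since $n\vartheta^2\le(1-c)d$, this has a bounded $p$th moment for some fixed $p>1$. All moments of $d(u^\top u')^2$ are bounded too.

Let $F$ be any matrix statistic, and let $\omega(u)$ vanish outside $\mathcal T$. Apply the Cauchy–Schwarz inequality to $F$ and $\mathbf E_u[\omega\ell_{\theta,u}uu^\top]$, and then use (15) and Hölder's inequality. Throughout the disc,
$$\big|\mathbf E'\mathbf E_u[\omega\,\ell_{\theta,u}\,u^\top Fu]\big|^2\le C\sup|\omega|^2\ d^{-1}\mathbf E'\|F\|_F^2. \tag{16}$$
Likewise, $\bar\ell=\mathbf E_u[1_{\mathcal T}\ell_{\theta_*,u}]$ satisfies $\mathbf E'\bar\ell\to1$ and $\mathbf E'\bar\ell^2\le C$.

*Step 4: continuation to the collinear design.* Define
$$\phi_n(\theta)=\mathbf E'\mathbf E_u\Big[1_{\mathcal T}\,\ell_{\theta,u}\Big\{\frac{1-\theta v^\top b}{1-\theta u^\top\Gamma u}\,b^\top B\Sigma_w'^{-1}v-b^\top\tilde Ab\Big\}\Big].$$
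Both $b$ and $v$ are bounded linear images of $u$. By (9) and (16), the functions $\phi_n$ are analytic and uniformly bounded on the disc. For $\theta\in[0,\delta]$, (13) and the Sherman–Morrison formula give
$$\phi_n(\theta)=\mathbf E_u\big[1_{\mathcal T}\,b^\top\Delta(\Sigma_x'-\theta vv^\top)b\big].$$
By (14), every locally uniform limit of $x\mapsto\phi_n(\theta_*x)$ on $|x|<1+\delta$ vanishes on an interval, and hence everywhere. Montel's theorem now yields $\phi_n(\theta_*)\to0$.

At $\theta_*$, the term containing $B$ is $O(d^{-1/4})$, by (16) and the definition of $\mathcal T$. Therefore
$$\mathbf E'\mathbf E_u\big[1_{\mathcal T}\,\ell_{\theta_*,u}\,b^\top\tilde Ab\big]\to0. \tag{17}$$

*Step 5: positivity.* Let $\mathcal A=\{\operatorname{tr}\tilde A\ge cd,\ \|\tilde A\|_F^2\le C_2d\}$. By (9) and the moments of $\bar\ell$, we can choose $C_2$ so that $\mathbf E'(\bar\ell1_{\mathcal A})\ge1/2$ for large $n$.

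On $\mathcal A$, the matrix $\tilde A$ has at least $c'd$ eigenvalues above $c/2$. As $b$ is a well-conditioned linear image of $u$, the form $b^\top\tilde Ab$ dominates a constant times the squared norm of a projection of $u$ of rank at least $c'd$. This squared norm has a beta distribution, which gives
$$\Pr{}_u(b^\top\tilde Ab\le x)\le(Cx)^{c'd/2}$$
for small $x$.

On $\mathcal T$ we have $\ell_{\theta_*,u}\le(1-\vartheta)^{-n/2}\le e^{Cd}$. For a sufficiently small fixed $x>0$, it follows that
$$\mathbf E'\mathbf E_u\big[1_{\mathcal A}1_{\mathcal T}\,\ell_{\theta_*,u}\,1\{b^\top\tilde Ab\le x\}\big]\to0.$$
Because $\tilde A\succeq0$ everywhere, the left side of (17) is then at least $x/2-o(1)$. This is a contradiction. □

**Proof of Theorem 1(a).** Change coordinates so that $\Sigma_u=I$. It suffices to study $a^\top MY$ for non-random $a$ with norm of order one.

*Step 1: a spectral gap.* For $0\le x<\lambda_{\min}(\Sigma_w)$, let
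$$q(x)=n^{-1}\operatorname{tr}\{\Sigma_w(\Sigma_w-xI)^{-1}\},\qquad \varphi(x)=x\{1-q(x)\}.$$
The derivative $\varphi'(x)=1-n^{-1}\operatorname{tr}\{\Sigma_w^2(\Sigma_w-xI)^{-2}\}$ is decreasing, and $\varphi'(1)=1-t_n\ge\eta$. Put $z_*=\varphi(1)\ge\eta$. Since $\Sigma_w\succeq(1+c)I$, there are constants $x_1>1$ and $\delta>0$ such that
$$\Sigma_w-x_1I\succeq cI,\qquad \varphi'\ge\eta/2\ \text{ on }[0,x_1],\qquad \varphi(x_1)\ge z_*+4\delta.$$

Apply (F2) to $\mathcal K=\{\Sigma_w^{1/2}v:\|v\|=1\}$. For $w\in\mathcal K$,
$$(h^\top w)^2\le h^\top\Sigma_w(\Sigma_w-x_1I)^{-1}h\ \,(\|w\|^2-x_1).$$
The quadratic form in $h$, divided by $n$, concentrates exponentially at $q(x_1)$, and $\|g\|^2/n$ concentrates at $1$. By the Cauchy–Schwarz inequality,
$$\|w\|-\{q(x_1)(\|w\|^2-x_1)\}^{1/2}\ge\varphi(x_1)^{1/2}.$$
Hence the spectrum of $G$ lies in $[z_*+3\delta,C]$ outside an event of probability $O(e^{-cn})$.

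*Step 2: the mean of the resolvent.* Take a smooth cutoff $\psi$ with values in $[0,1]$, equal to one on $[z_*+2\delta,C+1]$ and supported in $[z_*+\delta,C+2]$. For $0\le z\le z_*$, let $Q$ be the function $\psi(x)/(x-z)$ applied to $G$. Put $k=1-n^{-1}\operatorname{tr}(GQ)$ and $\bar k=\mathbf Ek$.

Gaussian integration by parts gives, in operator norm,
$$\mathbf E(QG)=\mathbf E(kQ-n^{-1}QGQ)\,\Sigma_w+O(e^{-cn}).$$
Outside the exceptional event $QG=I+zQ$, and by (F1) $k$ fluctuates on the scale $1/n$. Thus
$$(\mathbf EQ)(\bar k\Sigma_w-zI)=I+O(1/n). \tag{18}$$
Since $cI\preceq\mathbf EQ\preceq CI$, we obtain $\bar k\Sigma_w-zI\succeq cI$ and $\bar k\ge c$.

Write $x_z=z/\bar k$. Substituting (18) in the definition of $\bar k$ gives $\bar k=1-q(x_z)+O(1/n)$. That is, $z=\varphi(x_z)+O(1/n)$, uniformly in $z$. The map $z\mapsto x_z$ is continuous and starts at zero. It cannot reach $x_1$, because $\varphi(x_1)\ge z_*+4\delta$. As $\varphi'\ge\eta/2$ on $[0,x_1]$, we conclude that $x_{z_*}=1+O(1/n)$.

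From now on take $z=z_*$. Then
$$\bar k=z_*+O(1/n),\qquad \mathbf E(QG)=I+\Sigma_x^{-1}+O(1/n)=\Lambda^{-1}+O(1/n). \tag{19}$$

*Step 3: the limit law.* The left side of (4) minus its right side has derivative at least one. So, outside an event of probability $O(e^{-cn})$, we have $|\hat z-z_*|\le|k-z_*|\le\delta$, and (8) gives
$$a^\top MY=a^\top QG\Lambda\beta+\tau\,a^\top QW^\top\nu/n+O(|k-z_*|).$$

By (19), the first term has mean $a^\top\beta+O(1/n)$. By (F1) and (F3), its fluctuation multiplied by $\sqrt n$ is sub-Gaussian, and all its limit laws are normal, possibly degenerate. Given $W$, the second term is centred normal with variance $\tau^2a^\top QGQa/n$, and $a^\top QGQa$ concentrates at a value between $c$ and $C$. The remainder is sub-Gaussian on the scale $1/n$.

This proves (C1) and (C2), while (C3) is trivial. The Cramér–Wold device along subsequences gives joint asymptotic normality, with covariance bounded above and below.

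Finally, return to the original coordinates and put $\tilde\beta=MY$. The solution of (3) is $\hat\beta_j=\tilde\beta_j\{1-\lambda_n/(2n\tilde\beta_j^2)\}_+$. The tail bounds give $\max_{j\notin S}n\tilde\beta_j^2=O_P(\log n)$. Both claims about the ALASSO follow. □

**Proof of Theorem 2.** In (a), the restricted fit equals $\hat\Sigma_{SS}^{-1}W_S^\top Y/n$ outside an event of probability $O(1/n)$. This is a smooth function of finitely many sample moments, equal to $\beta_S$ at their means. Conditions (C1)–(C3) follow.

For (b), Theorem 1 allows us to assume $d\le2n$. The hypothesis forces $d\ge cn$, since otherwise $\mathbf E\|\hat\Sigma-\Sigma_x\|\to0$ along a subsequence. Suppose that a centred repair exists, and now let $N=\tilde A-\hat\Sigma$. By Lemma 1, uniformly on the neighbourhood,
$$\mathbf E\|N\|_F^2\le Cd,\qquad \|\mathbf EN\|_F^2=o(d). \tag{20}$$

Parametrise $\Sigma_w^{-1}=(\Sigma_w^0)^{-1}+H$, and give the symmetric matrix $H$ the density proportional to $\exp\{-n\operatorname{tr}H^2/(4\delta)\}$. Let $\chi\in[0,1]$ be a Lipschitz function of $\|H\|$, equal to one for $\|H\|\le\epsilon'/2$ and to zero for $\|H\|\ge\epsilon'$.

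Choose $\epsilon'$ so small that (20) and $d^{-1}\mathbf E\operatorname{tr}\hat\Sigma_-\ge c_0>0$ both hold whenever $\|H\|\le\epsilon'$. The second is possible by generating all the samples from one standard Gaussian matrix. Then choose $\delta$ so small that $\chi=1$ with probability tending to one. Let $\mathbb E$ integrate over $\|H\|\le\epsilon'$ and the data, and write $\overline{\operatorname{tr}}=d^{-1}\operatorname{tr}$.

A *word* is a finite, possibly empty, product of the letters $G,H,\Sigma_w,\Sigma_u$. We claim that for all fixed words $P_0,\dots,P_l$,
$$\mathbb E\big[\chi\ \overline{\operatorname{tr}}(NP_0)\ \overline{\operatorname{tr}}P_1\cdots\overline{\operatorname{tr}}P_l\big]\to0. \tag{21}$$
We use induction on the total number of letters $G$. If there are none, condition on $H$ and apply (20).

Otherwise, write one occurrence of $G$ as $\Theta+\Sigma_w-H/\delta$, where $\Theta=G-\Sigma_w+H/\delta$. The terms with $\Sigma_w$ and $H$ are covered by the induction hypothesis. The remaining term is $d^{-1}\mathbb E\operatorname{tr}(\Theta F)$, where $F$ is the rest of that trace, multiplied by $\chi$ and the other traces.

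The gradient in $H$ of the joint log density of $(H,W)$ is $-n\Theta/2$. Let $(E_\alpha)$ be an orthonormal basis of the symmetric matrices. Integration by parts in $H$, with the data held fixed, gives
$$d^{-1}\mathbb E\operatorname{tr}(\Theta F)=\frac2{nd}\sum_\alpha\mathbb E\operatorname{tr}(E_\alpha\partial_\alpha F).$$
Here $\partial_\alpha H=E_\alpha$ and $\partial_\alpha\Sigma_w=-\Sigma_wE_\alpha\Sigma_w$, while $G$ and $N$ are not differentiated. There are three kinds of terms.

* A derivative inside the chosen trace gives, up to sign and the other factors,
$$\frac2{nd}\sum_\alpha\operatorname{tr}(E_\alpha PE_\alpha P')=\frac dn\,\overline{\operatorname{tr}}P\ \overline{\operatorname{tr}}P'+\frac1n\,\overline{\operatorname{tr}}(P^\top P').$$
The first part has the form (21) with one $G$ fewer. The second contributes $O(1/n)$.
* A derivative of another trace contributes $O(1/(nd))$, because $|\sum_\alpha\operatorname{tr}(E_\alpha P)\operatorname{tr}(E_\alpha P')|\le\|P\|_F\|P'\|_F$.
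* The derivative of $\chi$ contributes $O(1/n)$, because $\|\nabla\chi\|_F\le C$.

These bounds use only (20) and the moments of $\|G\|$. This proves (21).

Choose a polynomial $p\ge0$ such that $|xp(x)+\max(-x,0)|\le c_0/2$ on an interval that contains the spectrum of $\hat\Sigma$ with probability $1-O(e^{-cn})$. The square of a polynomial approximation to a continuous cutoff of the negative half-line will do. Since $\tilde A\succeq0$ and $p(\hat\Sigma)\succeq0$, (21) gives
$$0\le\mathbb E\big[\chi\,\overline{\operatorname{tr}}\{\tilde Ap(\hat\Sigma)\}\big]=\mathbb E\big[\chi\,\overline{\operatorname{tr}}\{\hat\Sigma p(\hat\Sigma)\}\big]+o(1)\le-c_0/2+o(1).$$
This contradiction proves (b).

If all $\rho_j$ equal $\rho$, then $\hat\Sigma=\Sigma_w^{1/2}\{G_0-(1-\rho)I\}\Sigma_w^{1/2}$, where $G_0$ is a sample covariance matrix of standard Gaussian vectors. For $\gamma<1$, its smallest eigenvalue concentrates exponentially at $(1-\sqrt\gamma)^2$. Below the stated threshold, (a) therefore applies on a small neighbourhood. Above it, the Marchenko–Pastur law puts positive mass below $1-\rho$, and (b) applies. □

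## B Proof of Theorem 3

For a function $g$, let $Z_n^g=\sqrt n\,\{g(G)-d^{-1}\operatorname{tr}g(G)\,I\}$. We omit the superscript when $g(x)=x$. In that case $d^{-1}\operatorname{tr}G=1+O_P(1/n)$ at $\Sigma_x=\rho I$. The following lemma is a Gaussian case of known results (Bai *et al.*, 2007).

**Lemma 2.** *Let $\Sigma_w=I$ and $d/n\to\gamma$, and let $V$ have a fixed number of orthonormal columns. For Lipschitz functions $g$, the matrices $V^\top Z_n^gV$ converge jointly to centred Gaussian symmetric matrices $Z^g$. Different upper-triangular positions are independent, and*
$$\operatorname{Cov}(Z^g_{jk},Z^h_{jk})=(1+1\{j=k\})\operatorname{Cov}\{g(\xi),h(\xi)\}/\gamma .$$

*Proof.* The eigenvectors of $G$ may be taken Haar distributed and independent of its eigenvalues $x_1,\dots,x_d$. Let $\bar g=d^{-1}\sum_i g(x_i)$. Jointly in $g$, the matrices then have the law of
$$\sqrt n\ \Phi^{-1/2}\sum_{i=1}^d\{g(x_i)-\bar g\}(y_iy_i^\top-I)\ \Phi^{-1/2},\qquad \Phi=\sum_{i=1}^d y_iy_i^\top,$$
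where the $y_i$ are independent standard Gaussian vectors. Now $\Phi/d\to I$. The claim follows from the Marchenko–Pastur theorem and Lindeberg's theorem, applied conditionally on the eigenvalues. □

**Existence of $f$.** The ratio $\mathbf E\xi(\xi-t)_+/\mathbf E(\xi-t)_+$ is continuous in $t$. It tends to $1$ as $t\to-\infty$ and to $x_+$ as $t\uparrow x_+$. Condition (6) asks that it equal $1+\gamma/\rho$, after which $a$ is fixed by the mean. This is possible when $1+\gamma/\rho<x_+$, that is, when $\gamma<4\rho^2/(1-\rho)^2$.

The function $h(x)=f(x)-(x-1+\rho)$ is orthogonal to $1$ and $x$ in $L^2(\xi)$, and $\mathbf Eh(\xi)^2=\gamma\kappa$. If $\kappa=0$, then $\xi\ge1-\rho$ almost surely, which means $\gamma\le(1-\sqrt{1-\rho})^2$. Conversely, in that range $a=1$ and $t=1-\rho$ solve (6) and give $\kappa=0$. The two bounds below hold for every solution of (6), so $\kappa$ does not depend on the solution chosen.

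**Lower bound.** Let $A$ be a repair centred on $\mathcal L$, and let $S$ be a uniformly random ordered $s$-tuple of distinct indices. Put $N_n=\sqrt n(A-\hat\Sigma)_{SS}$. The normal equations give
$$N_n\hat\beta^S=\sqrt n\,\hat\Sigma_{SS}(\hat\beta^{\rm or}-\hat\beta^S)=O_P(1). \tag{22}$$
The sign changes of $\beta_S$ span $\mathbb R^s$, and $N_n$ does not depend on $Y$, so $N_n$ is tight.

Work at $\Sigma_x=\rho I$, along any subsequence on which $N_n$ converges jointly with the $S\times S$ blocks of $Z_n$ and $Z_n^g$. Call the limit $(N,Z,Z^g)$. By (8) and (22),
$$\sqrt n\,e\xrightarrow{d}\rho^{-1}\{\tau\nu_0-(1-\rho)Z\beta_S-N\beta_S\}, \tag{23}$$
where $\tau^2=\sigma^2+\rho(1-\rho)\|\beta\|^2$ and $\nu_0\sim N(0,I_s)$ is independent of $(N,Z)$. Without its last term, (23) is the limit of the oracle estimator, whose mean squared norm is $r_0$. By (C1), $\mathbf E\|N\|_F^2<\infty$.

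Now perturb one entry, or one symmetric pair of entries, of $(\Sigma_x)_{SS}$ by $H/\sqrt n$. The log likelihood ratio of $W$ converges to $\operatorname{tr}(HZ)/2-\operatorname{tr}H^2/4$. Under this alternative, both estimators in (22) have centred limits. Le Cam's third lemma therefore gives $\mathbf E[N\exp\{\operatorname{tr}(HZ)/2\}]=0$. Differentiating at $H=0$ shows that $N$ is centred and uncorrelated with $Z$.

Let $g=(t'-x)_+$ for some $t'$, and fix positions $j\ne k$ in the tuple. We have $\mathbf E\operatorname{tr}\{\tilde Ag(G)\}\ge0$. Divide by $d$ and separate the diagonal terms. For a random pair of indices, the off-diagonal products are uniformly integrable after multiplication by $n$, by Lemma 1 and (F1). Passing to the limit,
$$0\le\rho\,\mathbf Eg(\xi)+\gamma\,\mathbf E\{(Z_{jk}+N_{jk})Z^g_{jk}\}.$$
Let $g^\perp$ be the residual of $g$ after projection on $1$ and $x$ in $L^2(\xi)$. Lemma 2 and the Cauchy–Schwarz inequality yield
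$$-\mathbf E\{(\xi-1+\rho)g(\xi)\}\le\big\{\gamma\,\mathbf EN_{jk}^2\ \mathbf Eg^\perp(\xi)^2\big\}^{1/2}. \tag{24}$$

Suppose first that $\gamma\ge4\rho^2/(1-\rho)^2$. Take $t'=x_+-\delta$ and write $g=(t'-x)+(x-t')_+$. As $\delta\downarrow0$, the last term has $L^2(\xi)$ norm $o(\delta)$. The left side of (24) is then $\gamma-\rho(t'-1)+o(\delta)\ge\rho\delta+o(\delta)$, while the right side is $o(\delta)$. So no centred repair exists.

Otherwise take $t'=t$, so that $ag=f-a(x-t)$ on the support of $\xi$. Then $ag^\perp=h$ and $fg=0$, and hence
$$-a\,\mathbf E\{(\xi-1+\rho)g(\xi)\}=a\,\mathbf E\{(h-f)(\xi)\,g(\xi)\}=\mathbf Eh(\xi)^2.$$
Thus (24) gives $\mathbf EN_{jk}^2\ge\kappa$. Averaged over the signs of $\beta_S$, the mean squared norm of (23) is
$$r_0+\rho^{-2}\sum_{j,k}\beta_k^2\,\mathbf EN_{jk}^2\ \ge\ r_0+(s-1)\kappa\|\beta\|^2/\rho^2.$$
Fatou's lemma proves (7).

**Attainment.** For $A=Pf(G)P$ at $\Sigma_x=\rho I$, Lemma 2 and (6) give $P_{jj}\to1$ in probability. Hence $N_n$ converges to the matrix $Z^h$ with its diagonal set to zero. Its off-diagonal entries have variance $\kappa$.

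For an alternative in $\mathcal L$, apply Lemma 2 with a matrix $V$ whose columns span the coordinates in $S$ and the range of $H$. Since $\operatorname{Cov}\{h(\xi),\xi\}=0$, the limit of $N_n$ is independent of the limiting likelihood ratio. It therefore keeps its centred law under every such alternative.

At $\Sigma_x=\rho I$, (F1) shows that $\|A_{SS}-\rho I\|\le\rho/2$ and $\max_{j\in S}P_{jj}\le2$ outside an event of exponentially small probability. The sub-Gaussian bounds on the off-diagonal entries of $f(G)$ then give $n^2\mathbf E\min(\|e\|^4,1)\le C$. The likelihood ratios of $(W,Y)$ over $\mathcal L$ have bounded second moments, because the joint covariance changes by $O(n^{-1/2})$ in Frobenius norm. The Cauchy–Schwarz inequality gives (C1) on $\mathcal L$, and (22) then gives (C2).

Finally, the fourth-moment bound makes the truncated risk converge to the mean squared norm of (23), which is the right side of (7). □
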